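# Parameterized Convex Approximators: Convexity Is Almost Free for Two Decision Variables but Not for Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cost of making an approximator convex by construction is studied for a fixed number of decision variables and accuracy $2^{-b}$. For at most two decision variables, a layer is proposed that turns an arbitrary network into an exactly parameterized convex function. It uses $b^{O(\log b)}$ network evaluations and increases the approximation error only by a constant factor. For four or more decision variables, every such layer needs $2^{\Omega(b)}$ evaluations. Both results are unconditional. Moreover, for four decision variables, no efficiently evaluable parameterized convex architecture matches ordinary networks with polynomial overhead unless the polynomial hierarchy collapses. Under a nondeterministic exponential time hypothesis, even overhead $2^{o(b/\log b)}$ is impossible.

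## I. Introduction

In conditional decision-making, a cost $f(x,u)$ is minimized over a decision $u\in\mathbb R^m$ for a given condition $x\in\mathbb R^n$. A surrogate of the cost can be minimized reliably if it is *parameterized convex*, that is, convex in $u$ for every $x$. Kim and Kim [1] proved that parameterized max-affine (PMA) and parameterized log-sum-exp (PLSE) networks approximate every continuous function of this shape while preserving it.

Universality does not say what the guarantee costs. Ordinary deep networks approximate many functions to $b$ bits with size polynomial in $b$, whereas a max-affine function needs $2^{\Omega(b)}$ pieces even for a parabola. Richer convex architectures [2], [3] remove this loss for some targets. The question of this study is whether one architecture can remove it for all targets.

The answer depends on the decision dimension.

- For $m\le2$, every ordinary network can be made exactly parameterized convex with overhead quasi-polynomial in $b$, in any condition dimension.
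- For $m\ge4$, every black-box method needs overhead exponential in $b$. Under a complexity hypothesis, a nearly exponential bound holds for every architecture, however its parameters are found.

The case $m=3$ is not settled here.

Section II gives definitions, tools, and related works. Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Preliminaries

Let $X=[0,1]^n$, $U=[0,1]^m$, and $\epsilon=2^{-b}$, where $m$ is fixed and $b\ge2$ is an integer. A function on $X\times U$ is *admissible* if it is parameterized convex, takes values in $[-1,1]$, and is $1$-Lipschitz in the maximum norm. The case $n=0$ is allowed.

### A. Layers and architectures

**Definition 1** (Convexifying layer). A *convexifying layer* is a deterministic algorithm that receives $b$, a rational $u\in U$, and query access to an arbitrary function $g:U\cap\mathbb Q^m\to\mathbb Q$. Its output $h^g(u)$ satisfies the following for a constant $C_0$.

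1. For every $g$ and $b$, the outputs are the values of one convex function $h^g$ on $U$.
2. If $|g-f|\le\epsilon$ for an admissible $f$ on $U$, then $\|h^g-f\|_\infty\le C_0\epsilon$.

**Definition 2** (Parameterized convex architecture). An *architecture* assigns a parameterized convex function $h_\theta$ to every binary string $\theta$. Its value at a rational point must be computable within $2^{-t}$ in time polynomial in $|\theta|$, $t$, and the length of the point.

The architecture has *size bound* $S(s,b)$, assumed nondecreasing, if the following holds for a constant $C_0$. Whenever an admissible $f$ is within $2^{-b}$ of a ReLU network with an $s$-bit description, some $\theta$ satisfies
$$|\theta|\le S(s,b),\qquad \|h_\theta-f\|_\infty\le C_02^{-b}.$$

Slower models are covered by padding $\theta$. Training followed by certification is also covered: $\theta$ consists of a network and an efficiently checkable proof of its convexity, and $h_\theta=0$ if the proof is invalid.

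### B. Algorithmic tools

The following results hold in fixed dimension.

- **(T1)** Suppose that a polyhedron is described by any number of inequalities, or of generators, each of encoding length at most $\lambda$. Exact linear optimization and separation reduce to each other in time polynomial in $\lambda$ and the query length. Either oracle also decides emptiness and, for polytopes, solves integer linear optimization in polynomial time [4, Sections 6.4 and 6.7].
- **(T2)** For an explicit rational polytope without integer points, a nonzero integer vector along which its width is $O(1)$ can be found in polynomial time [4], [5].
- **(T3)** A rational linear objective can be replaced in polynomial time by an integer one of length $O(\log M)$ that orders the integer points of $[-M,M]^3$ in the same way [6].
- **(T4)** A rational convex quadratic can be minimized over the integer points of a box in polynomial time [7].

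### C. Related works and existing approximators

The max-affine function
$$h^g(u)=\max_{a}\Big(\langle a,u\rangle+\min_v\,[g(v)-\langle a,v\rangle]\Big),\tag{1}$$
with $a$ and $v$ on $\epsilon$-grids of $[-1,1]^m$ and $U$, is a convexifying layer with $O(\epsilon^{-m})$ queries. Applied to a network $g(x,\cdot)$, it is a PMA network.

Gagneux et al. [8] exhibited a convex ReLU network that no input convex network of the same architecture represents. The results of [9] and [10] together give an exponential gap in growing dimension. These bounds concern one architecture. Deciding convexity of quartic polynomials is NP-hard [11], but hardness of recognition does not exclude replacing a model by a different, evidently convex one.

Definition 1 is a variant of the local filters of Saks and Seshadhri [12]. Monotonicity [12] and the $\ell_1$-Lipschitz property [13] have polylogarithmic filters in every fixed dimension. The closest earlier work is that of Chazelle and Seshadhri [14], who reconstruct convex polygons and terrains under the additional goal of changing few faces. Their time for terrains is a power of the input size. Convexity testing is studied in [15], [16].

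## III. Main Result

### A. Two decision variables

**Theorem 1.** *For $m\le2$, there is a convexifying layer with $C_0=13$ that makes $b^{O(\log b)}$ queries. Its running time is $b^{O(\log b)}$ times a polynomial in the lengths of $u$ and of the query answers. The function $h^g$ is max-affine, and an exact minimizer can be found within the same bounds.*

*Proof.* See Appendix A. ∎

The function $h^g$ may have $2^{\Omega(b)}$ pieces. They are never listed.

**Corollary 1.1.** *For $m\le2$, there is an architecture of continuous parameterized convex functions with size bound $O(s)+b^{O(\log b)}$.*

*Proof.* Let $\theta$ consist of a network $g$, the integer $b$, and padding of length $b^{O(\log b)}$. Other strings represent zero. Write $x=\sum_{i=0}^n w_i(x)x_i$ in barycentric coordinates of the Kuhn triangulation of $X$ with mesh $\epsilon$, and put
$$h_\theta(x,u)=\sum_{i=0}^n w_i(x)\,h^{g(x_i,\cdot)}(u).$$
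This function is continuous and parameterized convex for every $g$. If $\|g-f\|_\infty\le\epsilon$ for an admissible $f$, its error is at most $14\epsilon$. ∎

### B. Four decision variables

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $m\ge4$, every convexifying layer needs $\Omega(\epsilon^{-c})$ queries in the worst case.*

Thus, for each fixed $m\ge4$, the query count of the max-affine construction (1) is optimal up to a polynomial. The next theorem removes the black-box restriction. Let $\mathrm{UNSAT}_k$ be the set of unsatisfiable 3-CNF formulas with at most $k$ variables and $k$ clauses.

**Theorem 3.** *Let $m\ge4$. If an architecture has size bound $S$, then $\mathrm{UNSAT}_k$ has nondeterministic circuits of size polynomial in*
$$k+S\big(k^{O(1)},\,O(k\log k)\big).$$

*Proof of Theorems 2 and 3.* See Appendix B. ∎

**Corollary 3.1.** *Let $m\ge4$.*

1. *No architecture has a polynomial size bound unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*
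2. *If $\mathrm{UNSAT}_k$ has no nondeterministic circuits of size $2^{o(k)}$, no architecture has size bound $s^{O(1)}2^{o(b/\log b)}$.*

*Proof.* Substitute the size bounds into Theorem 3. ∎

The inclusion in the first statement collapses the polynomial hierarchy [17]. The second hypothesis is a nonuniform nondeterministic exponential time hypothesis; compare [18].

**Remark 1** (Necessity of a hypothesis). If $\mathrm P=\mathrm{NP}$, both optimizations in (1) take polynomial time for a network $g$. A polynomial size bound then exists for every fixed $m$.

**Remark 2** (Role of the dimension). The epigraph for $m=2$ is three-dimensional. The boundary of such a body can be covered by thin convex cells so that every shallow cap meets only a few. The cells can then be repaired independently.

For $m=4$, the epigraph can contain the point–line incidence structure of the plane among its faces. A defect at a point may then conflict with a defect at any of exponentially many lines. Dense vertex–facet incidences in the remaining dimension are the subject of the fatness problem for 4-polytopes [19]. No formal equivalence with the case $m=3$ is claimed.

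## IV. Conclusion

Exact parameterized convexity can be added to any network with quasi-polynomial overhead when there are at most two decision variables. With four, the overhead is exponential for black-box layers and, conditionally, nearly exponential for all architectures. The proposed layer has large constants, and no claim of practical speed is made. Future work includes the case $m=3$, polynomial overhead for $m=2$, and removal of the factor $\log b$ in Corollary 3.1.

## Appendix A: Proof of Theorem 1

Let $M=2^L$, $\mathcal B=[-M,M]^3$, and $\square=[-1,1]^3$. In this appendix, "polynomial" means $L^{O(1)}$ with an absolute exponent. A *lattice polytope* is the convex hull of a possibly empty subset of $\mathbb Z^3\cap\mathcal B$. Write $K_I=\operatorname{conv}(K\cap\mathbb Z^3)$.

An *oracle* $\mathcal O$ assigns to every rational linear objective $c$ either an integer point of $\mathcal B$ or "none". It is *valid* for a lattice polytope $P^-$ and a convex set $P^+$ if:

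- all returned points lie in $P^+$;
- when $P^-\ne\emptyset$, it always returns a point, and $c(\mathcal O(c))\le\min_{P^-}c$.

It is *exact* for $P$ if it is valid for $(P,P)$. If $T$ is the set of all returned points, validity implies $P^-\subseteq\operatorname{conv}T\subseteq P^+$. Every oracle is valid for $(\emptyset,\operatorname{conv}T)$.

A *repair* is a deterministic algorithm that uses $\mathcal O$ to implement an exact oracle for a lattice polytope $P$, such that
$$P^-\subseteq P\subseteq P^+\quad\text{for every pair for which }\mathcal O\text{ is valid}.$$
Its *cost* counts steps and calls to $\mathcal O$ per query. It suffices to consider $P^+=\operatorname{conv}T$. By (T3), objectives are shortened to $O(L)$ bits whenever they are passed to an oracle. This preserves validity.

**Lemma A.1.** *Let $\Phi$ be an invertible affine map, let $\rho\in\{0,1\}$, and let $B\subseteq\mathcal B$ be defined by linear inequalities, possibly strict. Suppose that these data have polynomial length. At polynomial cost, $\mathcal O$ implements an oracle that is valid for $(K^-_I,K^+)$ whenever $\mathcal O$ is valid for $(P^-,P^+)$, where*
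$$K^\pm=B\cap(\Phi P^\pm+\rho\square).$$

*Proof.* Tighten strict inequalities to closed ones with the same integer solutions. If $\mathcal O$ answers "none" during the computation, answer "none".

First, an integer point $z\in B$ is tested. Run the emptiness algorithm of (T1) on
$$\mathcal C=\{c:\langle c,w-z\rangle\ge1\text{ for all }w\in\Phi T+\rho\square\}.$$
For a candidate $c$, let $v$ be the answer of $\mathcal O$ to the linear part of $c\circ\Phi$, and let $w$ minimize $c$ on $\Phi v+\rho\square$. If $\langle c,w-z\rangle<1$, this is a violated constraint of $\mathcal C$. Otherwise, stop and *reject* $z$, having found an inequality that holds on $K^-$ and excludes $z$.

Any candidate in $\mathcal C$ causes rejection. Hence, if no rejection occurs, the algorithm receives only correct separation answers and concludes that $\mathcal C$ is empty. Then $z\in\operatorname{conv}(\Phi T)+\rho\square$, so $z\in K^+$, and $z$ is *accepted*.

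Next, an explicit polytope $R\subseteq B$ is searched by the cutting-plane idea of [20]. Work in an affine lattice subspace of dimension $e$, initially $e=3$, with volume normalized by its lattice. If $e=0$, test the point if it lies in $R$. If $\operatorname{vol}R<1/e!$, the integer points of $R$ lie in a smaller subspace, which is found by (T1). Otherwise, shrink $R$ by the factor $1/2$ about its centroid $o$.

- If the shrunken polytope has no integer point, (T2) reduces the search to $O(1)$ smaller subspaces.
- If it has an integer point $z$, test $z$, and upon rejection add the resulting cut. Since $R\supseteq z+\frac12(R-o)$, a body with centroid $z$, the cut removes a constant fraction of the volume.

After polynomially many tests, either a point is accepted or the original $R$ contains no integer point of $K^-$. Apply this search to $B\cap\{c\le\vartheta\}$, and bisect on the integer $\vartheta$. If the search of all of $B$ fails, answer "none". Otherwise, bisection ends with success at some $\vartheta$ and failure at $\vartheta-1$, which gives a valid answer. ∎

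The next lemma uses the binary search tree familiar from one-dimensional testers and filters [12], [15].

**Lemma A.2.** *Oracles whose answers lie in a given rational plane have a repair of polynomial cost.*

*Proof.* Choose two coordinates $(q,t)$ that parameterize the plane, and put $c_y=t-yq$. Arrange the multiples of $1/(8M^2)$ in $[-4M,4M]$ in a balanced binary search tree.

At the root $y$, put $v_y=\mathcal O(c_y)$. If the answer is "none", output $\emptyset$. At any other node $y$, use Lemma A.1 to restrict $\mathcal O$ to the region where $c_{y'}\ge c_{y'}(v_{y'})$ for all ancestors $y'$, and query $c_y$. Let $v_y$ minimize $c_y$ among this answer, if any, and the points of the ancestors.

By induction, $c_y(v_y)\le\min_{P^-}c_y$, and for every ancestor $y'$,
$$c_y(v_y)\le c_y(v_{y'}),\qquad c_{y'}(v_{y'})\le c_{y'}(v_y).$$
Since $c_s$ is affine in $s$, it follows that $c_s(v_{y'})\le c_s(v_y)$ whenever $y'$ lies between $y$ and $s$. Thus, for every real $s$, the minimum of $c_s$ over all the points $v_y$ is attained on the search path of $s$. This gives linear optimization over the polyhedron $E_+$ generated by these points and the upward ray. Horizontal objectives are handled with $s=\pm4M$.

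Suppose that a vertex $w$ of $P^-$ lies outside $E_+$. The values of $s$ for which $w$ strictly beats every $v_y$ form a nonempty open interval. Its finite endpoints are fractions with numerator and denominator at most $2M$ in absolute value. The interval therefore contains a node, a contradiction. Hence $P^-\subseteq E_+$.

Construct $E_-$ in the same way with $t$ reversed. Then $(E_+\cap E_-)_I$ lies between $P^-$ and $P^+$, and (T1) gives its oracle. ∎

The following lemma is the geometric core. Its use of dyadic slabs follows the segment-tree idea in planar space partitions [21].

Let $Q\subseteq[-N,N]^3$ be a nonempty lattice polytope with an exact oracle, where $N=2^r\le M$ and $r\ge1$. Use coordinates $(p,q,t)$, and put $\delta=3$. A *cap* is a set
$$C=\{w\in Q:t\le\ell(p,q)+\delta\},$$
where $\ell$ is affine, both of its slopes lie in $[-1,1]$, and $\min_Q(t-\ell)=0$.

**Lemma A.3.** *There is a finite family of convex cells, determined by $Q$, with the following properties.*

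1. *Each cell has a description of polynomial length and lies in an explicit parallelepiped of volume at most $36N^2$.*
2. *The cells cover every cap.*
3. *Given a cap, a list containing all cells that meet it can be computed at polynomial cost.*

*Proof.* For $y\in[-1,1]$, define
$$\psi(p,y)=\min_{w\in Q}\,\big(w_t-yw_q+|p-w_p|\big).$$
This function is convex and $1$-Lipschitz in $p$, and concave and $N$-Lipschitz in $y$. On $Q$, one has $t\ge yq+\psi(p,y)$.

Let $J$ range over the closed dyadic subintervals of $[-N,N]$ of length at least one. Put $Q_J=Q\cap\{p\in J\}$. Let $p_-,p_+$ be the endpoints of the concentric triple $3J$. Let $\ell^J_y(p,q)$ be the affine function that equals $yq+\psi(p_\pm,y)$ at $p=p_\pm$. Convexity in $p$ gives
$$yq+\psi(p,y)\le\ell^J_y\le\ell^{J'}_y\qquad(p\in J\subseteq J').\tag{A.1}$$

*Step 1: Subdivision of slopes.* The *defect* of a concave function on an interval is its largest excess over the chord. Fix $J$, and put $\varphi=\psi(p_-,\cdot)+\psi(p_+,\cdot)$. The *leaves* are the maximal dyadic subintervals of $[-1,1]$ on which $\varphi$ has defect at most $\delta$. The defect is at most one quarter of the length times the variation of the slope, so the leaves have depth $O(r)$.

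An interval $I$ on which $\varphi$ has defect at most $13\delta$ meets $O(r)$ leaves. Indeed, after the chord is subtracted, the slopes at distance at least $d$ from both ends of $I$ are at most $13\delta/d$ in absolute value. A subinterval of length $\lambda$ at distance at least $7\lambda$ from both ends thus has defect less than $\delta$. The parent of a leaf meeting $I$ must therefore lie within seven times its length of an end of $I$. This allows $O(1)$ leaves at each depth.

*Step 2: Selection of halfspaces.* Let $\bar\ell^J_y$ be the linear interpolation of $\ell^J_y$ in $y$ between the endpoints of each leaf. For $p\in J$, it is concave in $y$, and
$$\ell^J_y-\delta\le\bar\ell^J_y\le\ell^J_y.\tag{A.2}$$
Put $H_{J,y}=\{t\le\bar\ell^J_y+2\delta\}$. Call $y$ *thin* if $\bar\ell^J_y\le t+\delta$ on $Q_J$.

Within a leaf, the thin values form a closed interval, possibly empty. Its endpoints and their halfspaces are *selected*. For every thin $y$, the halfspace $H_{J,y}$ is contained in the union of the selected halfspaces of its leaf. Defects and selected values are solutions of linear programs, computable by (T1).

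*Step 3: Listing.* Let $D\subseteq Q_J$ be nonempty and cut from $Q$ by explicit closed inequalities. Suppose that $t\le\ell^J_{y_0}+2\delta$ on $D$ for a given $y_0$. It is claimed that only $O(r)$ selected halfspaces of $J$ meet $D$, and that they can be listed.

For $w\in D$, the function $e_w(y)=\bar\ell^J_y(w)-w_t$ is concave, and $e_w(y_0)\ge-3\delta$. Hence
$$Y=\{y:\max_{w\in D}e_w(y)\ge-3\delta\}$$
is an interval $[y_L,y_R]$ containing $y_0$. If a selected $H_{J,y}$ meets $D$, then $y\in Y$. By thinness, $e_w(y)\le\delta$ for every $w\in D$.

Assume $y\ge y_0$, the other case being symmetric. Choose $w\in D$ with $e_w(y_R)\ge-3\delta$. By concavity, $e_w\ge-3\delta$ on $[y_0,y_R]$. Also by concavity, $e_w\le\delta$ on at least one of $[y_0,y]$ and $[y,y_R]$. On that interval, $e_w$ has defect at most $4\delta$.

Both $p_-$ and $p_+$ have weight at least $1/3$ in the interpolation at $w_p\in J$. The piecewise linear interpolant of $\varphi$ therefore has defect at most $12\delta$ on that interval, and $\varphi$ has defect at most $13\delta$. By Step 1, $y$ is within $O(r)$ leaves of $y_0$ or $y_R$. The endpoints of $Y$ can be located to within one leaf by bisection, which proves the claim.

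*Step 4: Cells.* For each selected pair $(J,y)$, start with the parallelepiped
$$p\in J,\qquad |q|\le N,\qquad -\delta\le t-\bar\ell^J_y\le2\delta.$$
Its volume is at most $36N^2$, and its intersection with $Q$ is $D=Q_J\cap H_{J,y}$. Remove every selected halfspace $H_{J',y'}$ with $J'\supsetneq J$ that meets $D$. The remaining convex set is the cell of $(J,y)$.

By (A.1) and (A.2), Step 3 applies to $D$ and each $J'$, with $y_0=y$. Only $O(r^2)$ halfspaces are removed, and they can be listed. This proves the first property.

*Step 5: Caps.* Let $C$ be a cap whose function $\ell$ has $q$-slope $y_0$. Let $[\alpha,\beta]$ be its projection on the $p$-axis. Since the $p$-slope is at most one in absolute value, $\ell\le y_0q+\psi(p,y_0)$. By (A.1) and (A.2), the set $C_J=C\cap Q_J$ lies in $H_{J,y_0}$ and satisfies the inequality required in Step 3.

The value $y_0$ is thin for $J$ in two cases.

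- If $|J|=1$, Lipschitz continuity gives $\ell^J_{y_0}\le y_0q+\psi(p,y_0)+3/2\le t+\delta$ on $Q_J$.
- If $3J\subseteq[\alpha,\beta]$, then $C$ has points with $p=p_-$ and with $p=p_+$. These give $\ell^J_{y_0}\le\ell+\delta\le t+\delta$ on $Q_J$.

In both cases, the selected halfspaces of $J$ cover $C_J$.

For $w\in C$, take a largest $J$ containing $w_p$ for which a selected halfspace contains $w$. It exists by the first case, and $w$ lies in the corresponding cell. This proves the second property.

If a cell of $J$ meets $C$, then $J$ meets $[\alpha,\beta]$. By the second case, its parent $J'$, if any, satisfies $3J'\not\subseteq[\alpha,\beta]$. There are $O(1)$ such intervals at each depth. Applying Step 3 to each nonempty $C_J$ proves the third property. ∎

**Lemma A.4.** *Arbitrary oracles have a repair of cost $L^{O(\log L)}$.*

*Proof.* The algorithm is recursive. It receives an explicit parallelepiped $\Pi$ containing all answers, initially $\mathcal B$. Put $V=\log_2\operatorname{vol}\Pi$.

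If $V\le90$, divide $\Pi$ into $O(1)$ parallelepipeds of volume less than $1/6$. The integer points of each lie in a plane, which is found by (T1). Restrict the oracle to each part by Lemma A.1, apply Lemma A.2, and take the convex hull of the results.

Otherwise, put $N=2^{\lceil V/6\rceil}$, and let $\Phi$ map $\Pi$ affinely onto $[-N/2,N/2]^3$. Apply Lemma A.1 with $\rho=1$ and $B=[-N,N]^3$, and repair the resulting oracle recursively. Every point is a convex combination of the corners of a unit lattice cube containing it. The result $Q$ therefore satisfies
$$\Phi P^-\subseteq Q\subseteq\Phi P^++\square.\tag{A.3}$$
If $Q$ is empty, output $\emptyset$.

For each cell $B$ of Lemma A.3, restrict $\mathcal O$ to $\Phi^{-1}B\cap\mathcal B$, and let $P_B$ be its recursive repair. Then $P_B\subseteq P^+\cap\Phi^{-1}B$, and $P_B$ contains every integer point of $P^-\cap\Phi^{-1}B$. All these polytopes are determined by $\mathcal O$, independently of the current query. They are accessed only when needed.

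Let $\Gamma=\{t\ge|p|+|q|\}$, let $\mathbf e=(0,0,1)$, and define
$$E=\operatorname{conv}\Big((Q+\delta\mathbf e)\cup\bigcup_B(Q\cap\Phi P_B)\Big)+\Gamma.$$
Up to scaling and additive constants, the nonzero objectives bounded below on $E$ are the functions $t-\ell$ that define caps. The set $Q+\delta\mathbf e$ attains the value $\delta$. A piece $Q\cap\Phi P_B$ can attain a smaller value only if $B$ meets the cap. By Lemma A.3 and (T1), optimization over $E$ thus needs only polynomially many recursive queries.

Next,
$$\Phi P^-\subseteq E\subseteq\Phi P^++\Gamma.\tag{A.4}$$
The second inclusion follows from (A.3) and $\square+\delta\mathbf e\subseteq\Gamma$. For the first, take a vertex $v$ of $P^-$ and an objective $t-\ell$ as above. If $\Phi v$ lies in the cap, it lies in a cell and hence in $E$. Otherwise, its value exceeds $\delta$. Thus no objective separates $\Phi v$ from $E$.

Repeat the construction with each of the six signed coordinate directions in the role of $t$. The six sets $\Phi P^++\Gamma_i$ intersect in $\Phi P^+$, because every linear objective is nonnegative on one of the cones $\Gamma_i$. By (A.4),
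$$P=\big(\Phi^{-1}(E_1\cap\dots\cap E_6)\big)_I$$
lies between $P^-$ and $P^+$. Its exact oracle is given by (T1).

The call for $Q$ has logarithmic volume at most $V/2+6$, and a call for $P_B$ has at most $5V/6+6$. Both are at most $0.9V$, so the depth is $O(\log L)$. Each level adds only polynomially many bits to the description of the parallelepiped, since cells depend only on $Q$. Each level makes polynomially many recursive queries, and each call to a derived oracle has polynomial cost. Hence the cost obeys $\mathcal T(V)\le L^{O(1)}\mathcal T(0.9V)$. ∎

*Proof of Theorem 1.* It suffices to take $m=2$. Use the lattice $\epsilon\mathbb Z^3$ and $M=2^{b+4}$, and clip $g$ to $[-2,2]$. The oracle below is defined for every $g$. Its error estimates refer to the case $|g-f|\le\epsilon$.

Consider ternary search for a convex $2$-Lipschitz function on $[0,1]$, evaluated with error at most $\nu\ge\epsilon$. By convexity, the values in a discarded third are at least the value at its inner endpoint minus $2\nu$. Continue until the interval has length at most $\epsilon$, and evaluate a point in it. The best observed value is then within $3\nu$ of the minimum. Two nested searches give error at most $9\epsilon$ with $O(b^2)$ queries.

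For an objective $\langle c,u\rangle+c_3t$ with $c_3\le0$, return the best corner of $U\times\{2\}$. Otherwise, normalize $c_3=1$. If $|c_i|>1$, fix $u_i$ at the endpoint that minimizes $c_iu_i$. This does not change the minimum of $f+\langle c,\cdot\rangle$. Search over the remaining coordinates to obtain $\hat u$ with
$$g(\hat u)+\langle c,\hat u\rangle\le\min_U\,(f+\langle c,\cdot\rangle)+9\epsilon.$$
Return the grid point nearest to $\hat u$, at height $g(\hat u)-10\epsilon$ rounded down to the grid. This oracle is valid for
$$P^-=\operatorname{conv}\big(\epsilon\mathbb Z^3\cap\{f\le t\le2\}\big),\qquad P^+=\{f-13\epsilon\le t\le2\}.$$

Let $P$ be the polytope of Lemma A.4, and let $h^g$ be the lower envelope of $\operatorname{conv}(P\cup(U\times\{2\}))$. It is max-affine on $U$ for every $g$, and (T1) evaluates and minimizes it. When $|g-f|\le\epsilon$, the inclusions $P^-\subseteq P\subseteq P^+$ give $f-13\epsilon\le h^g\le f+2\epsilon$. ∎

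## Appendix B: Proof of Theorems 2 and 3

It suffices to take $n=0$ and $m=4$, since additional coordinates can be ignored by the target and fixed in the model.

A *point* is a pair $(p,q)$, and a *line* is a pair $z=(A,B)$ representing $q=Ap+B$. All entries are integers in $[-M,M]$. Put $\eta=1/32$, $\tau=\eta/(4M^2)$, and $\Omega=[-2M^2,2M^2]^4$. Define
$$\mu(p,q)=(p,\ q,\ p^2+\tau,\ pq),$$
$$\lambda_z(u)=2Au_4+2Bu_2-A^2u_3-2ABu_1-B^2.$$
As in the classical Veronese embedding,
$$\lambda_z(\mu(p,q))=q^2-(q-Ap-B)^2-\tau A^2.\tag{B.1}$$

For $j\in\mathbb Z$, put $s_j(u)=u_3-2ju_1+j^2$. The function
$$\omega(u)=\min_{j\in\mathbb Z}\,\big(s_j(u)-|u_1-j|\big)$$
is concave, and the minimum is attained at $j=\lfloor u_1\rfloor$. For a set $\mathcal P$ of points and a set $\mathcal L$ of lines, define
$$\kappa_z(u)=\max\Big\{\eta\,\mathbf 1_{z\in\mathcal L},\ \max_{j:\,(j,Aj+B)\notin\mathcal P}2\eta\,(1-2s_j(u))\Big\},$$
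$$F=\max_z\,(\lambda_z+\kappa_z),\qquad f=\max\{F,\ 16M^4(1-2\omega/\tau)\},$$
where $z$ ranges over all lines.

On $\Omega$, one has $|F|\le16M^4$, and only indices $|j|=O(M^2)$ matter. Thus $f$ is convex, and both its magnitude and its Lipschitz constant are $M^{O(1)}$. It becomes admissible after $\Omega$ is mapped onto $U$ and the values are divided by some $\Lambda=M^{O(1)}$ independent of $\mathcal P$ and $\mathcal L$. Values below are stated before this rescaling.

**Lemma B.1.** *There is a polynomial-time algorithm, making at most four membership queries to each of $\mathcal P$ and $\mathcal L$, that returns $f(u)$ whenever no point of $\mathcal P$ lies on a line of $\mathcal L$. In that case,*
$$f(\mu(p,q))\le q^2\quad((p,q)\in\mathcal P),\qquad f\ge\lambda_z+\eta\quad(z\in\mathcal L).\tag{B.2}$$

*Proof.* If $\omega(u)\le0$, the second term defining $f$ is the maximum. Otherwise, let $j$ be an integer nearest to $u_1$. Then $s_j>|u_1-j|$, and $s_{j'}>1/2$ for $j'\ne j$. Only $j$ can contribute to $\kappa_z(u)$, and $0\le\kappa_z(u)\le2\eta$.

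As a function of $z$, the quadratic part of $\lambda_z(u)$ is $-\Psi(z)$, where
$$\Psi(A,B)=s_jA^2+2(u_1-j)AC+C^2,\qquad C=Aj+B.$$
Since $(u_1-j)^2\le s_j/2$,
$$\Psi\ge C^2/2,\qquad\Psi\ge s_jA^2/2.\tag{B.3}$$
Using (T4), maximize $\lambda_z(u)$ in each of the four parity classes of $z$. Evaluate $\lambda_z+\kappa_z$ at these four lines. It is claimed that the largest result is $F(u)$.

Let $z$ attain $F(u)$, and let $z'$ be the computed line of the same parity. Both are within $2\eta$ of maximizing $\lambda$ over all lines. Their midpoint is a line, so
$$\Psi((z-z')/2)\le2\eta=1/16.$$
By (B.3) and integrality, $z$ and $z'$ have the same ordinate at $p=j$. If $s_j>1/4$, then also $z=z'$.

Suppose that $s_j\le1/4$. If the common point is outside $\mathcal P$, both $\kappa_z$ and $\kappa_{z'}$ equal $2\eta(1-2s_j)\ge\eta$. If it is in $\mathcal P$, neither line is in $\mathcal L$, and both values are zero. Hence $z'$ also attains $F(u)$.

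The second inequality in (B.2) is immediate. For the first, let $u=\mu(p,q)$, so that $\omega(u)=\tau$ and $f(u)=F(u)$. Lines through $(p,q)$ have $\kappa_z(u)=0$, and all other lines have $\lambda_z(u)\le q^2-1$. The inequality follows from (B.1). ∎

Let $h$ be a function on $\Omega$. It *passes at a point* $(p,q)$ if
$$h(\mu(p,q))\le q^2+\eta/4.$$
Fix a positive integer $\sigma$. For a line $z$ and an integer *center* $c$, let $\nu$ be the midpoint of the $\mu$-images of the points of $z$ with abscissae $c\pm2\sigma$. These points will always be in range. The function *passes at the line* if
$$h(\nu)\ge\lambda_z(\nu)+3\eta/4.$$

**Lemma B.2.** *Suppose that three points of $z$ have abscissae $c+p_-$, $c+p_0$, and $c+p_+$, where*
$$-3\sigma\le p_-\le-2\sigma,\qquad0\le p_0\le\sigma,\qquad p_+\ge2\sigma.$$
*No convex function passes at the three points and at the line.*

*Proof.* The chord of the standard parabola through abscissae $p,p'$ has height $-pp'$ at zero. Since
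$$\max\{-p_-p_0,\,-p_0p_+\}\le4\sigma^2\le-p_-p_+,$$
the pair $(0,4\sigma^2)$ is a convex combination of the three pairs $(p_i,p_i^2)$. Along $z$, the map $\mu$ is affine in $(p-c,(p-c)^2)$. Hence $\nu$ is a convex combination of the three $\mu$-images. If a convex $h$ passes at the three points, (B.1) gives
$$h(\nu)\le\lambda_z(\nu)+\tau A^2+\eta/4\le\lambda_z(\nu)+\eta/2.\qquad∎$$

*Proof of Theorem 2.* Put $M=4\sigma^2$, and use center zero. Choose $\sigma=\Omega(\epsilon^{-c})$, with a suitable absolute $c>0$, so that $C_0\epsilon\Lambda\le\eta/4$. For arbitrary sets, let $g_{\mathcal P,\mathcal L}$ be the output of the algorithm in Lemma B.1. Suppose that a layer makes at most $T$ queries.

Choose $z$ uniformly from $\{1,\dots,\sigma\}\times\{1,\dots,\sigma^2\}$. Choose points $v_-,v_0,v_+$ on it with independent uniform integer abscissae in $(-3\sigma,-2\sigma]$, $(0,\sigma]$, and $(2\sigma,3\sigma]$. Run the layer at each $\mu(v_i)$ with input $g_{\{v_i\},\emptyset}$, and at $\nu$ with input $g_{\emptyset,\{z\}}$. By Lemma B.1, each of the four outputs passes. Each run asks about at most $4T$ points and $4T$ lines.

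The run at $\nu$ depends only on $z$, and the run at $\mu(v_i)$ depends only on $v_i$. A run therefore asks about a specified $v_j$, other than its own point, with probability at most $4T/\sigma$.

The pair $(z,v_i)$ is uniform over $\sigma^4$ possibilities, while $v_i$ has at most $8\sigma^3$ values. Hence the run at $\mu(v_i)$ asks about $z$ with probability at most $32T/\sigma$.

These probabilities total at most $132T/\sigma$. If $T<\sigma/132$, there is a choice for which no run asks about any of the other three objects. All four runs are then unchanged on the single input $g_{\{v_-,v_0,v_+\},\{z\}}$. This contradicts Lemma B.2. ∎

*Proof of Theorem 3.* A formula is packed into a few large integers by Kronecker substitution. Hardness of quadratic problems in a fixed number of integer variables goes back to Manders and Adleman [22].

*Step 1: Encoding.* Let $\phi$ have at most $k$ variables and $k$ clauses. Write each clause as
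$$l_1+l_2+l_3=1+y+y',$$
with two new Boolean unknowns $y,y'$. Pad to $d=3k$ unknowns, and choose a prime $\rho=O(k)$ with $\rho>d$.

Let $\mathcal A$ consist of the pairs of integer polynomials $(W,Z)$, of degrees at most $d$ and $2d$, that satisfy the following modulo $\rho$:

- $Z(i)=W(i)$ for $i=1,\dots,d$;
- $W(1),\dots,W(d)$ satisfy the clause equations.

This set is nonempty: solve for the new unknowns modulo $\rho$, interpolate $W$, and take $Z=W$. It is a coset of the lattice $\mathcal A_0$ of homogeneous solutions. Since $\rho\ge5$, the formula is satisfiable if and only if $\mathcal A$ contains a pair $(W,W^2)$.

Put
$$R=200\rho^4,\qquad\beta=2\rho R^2,\qquad\sigma=\rho\beta^d,\qquad M=\beta^{2d+4}.$$
Then $\log M=O(k\log k)$. Let $\mathcal A^*$ and $\mathcal A_0^*$ be the subsets whose coefficients lie in $[0,R)$. They have equal cardinality because $\rho$ divides $R$.

Associate with $(W,Z)\in\mathcal A^*$ the point $(W(\beta),\,Z(\beta)-W(\beta)^2)$. Associate with $(W',Z')\in\mathcal A_0^*$ the center $c=W'(\beta)$ and the line $(-2c,\ c^2+Z'(\beta))$. These points and lines form $\mathcal P$ and $\mathcal L$. Membership in either set is decidable in polynomial time by reading base-$\beta$ digits. For such a point and line,
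$$q-Ap-B=\big((Z-Z')-(W-W')^2\big)(\beta).\tag{B.4}$$
The polynomial on the right has coefficients smaller than $\beta$ in absolute value. It vanishes at $\beta$ only if it is zero. Thus, if $\phi$ is unsatisfiable, there are no incidences.

*Step 2: Unsatisfiable formulas.* Choose $b=O(k\log k)$ with $C_02^{-b}\Lambda\le\eta/16$. By Lemma B.1, a Boolean circuit of size $k^{O(1)}$ evaluates the rescaled $f$ within $\epsilon/4$ on the grid of mesh $\gamma=\epsilon/4$.

A ReLU network follows by a median argument as in [23]. Shift all coordinates by $i\gamma/9$, for $i=0,\dots,8$. A ReLU network of polynomial size extracts the grid index of a coordinate exactly, unless the coordinate is within $\gamma/20$ of the grid. It can then simulate the circuit, with indices clipped to $U$. Each of the four coordinates spoils at most one shift. Hence at least five outputs, and therefore the median of all nine, are within $\epsilon$ of the target.

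Consequently, some $\theta$ of length at most $S_k=S(k^{O(1)},b)$ satisfies $\|h_\theta-f\|_\infty\le\eta/16$ before rescaling.

Define a numerical test as follows. Evaluate $h_\theta$ within $\eta/16$ at $\mu(p,q)$ or at $\nu$, and accept if the corresponding inequality in (B.2) holds for the computed value with tolerance $\eta/8$. The above $\theta$ is accepted at every point of $\mathcal P$ and every line of $\mathcal L$. For any $\theta$, acceptance implies passing.

*Step 3: Satisfiable formulas.* Let $W_0$ interpolate a satisfying assignment modulo $\rho$, with degree less than $d$ and coefficients in $[0,\rho)$. Then $0\le W_0(\beta)\le\sigma$. For $i=-1,0,1$, put $W_i(\xi)=W_0(\xi)+3i\rho\xi^d$. Each $(W_i,W_i^2)$ belongs to $\mathcal A$.

Let $a'$ be uniform in $\mathcal A_0^*$. Conditional on its residues modulo $\rho$, each coefficient is uniform on $R/\rho$ values. The probability that one of the three shifts $a'+(W_i,W_i^2)$ leaves $\mathcal A^*$ is thus at most
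$$3(3d+2)\cdot9\rho^2(d+1)/R<1/2.$$

Otherwise, (B.4) places the three resulting points on the line of $a'$, at abscissae $c+W_0(\beta)+3i\sigma$. By Lemma B.2, every $\theta$ is rejected at that line or at one of those points. Each shift is injective, and the two sets have equal cardinality. Hence, for $a$ uniform in $\mathcal A^*$,
$$\Pr[\text{rejection at }a']+3\Pr[\text{rejection at }a]\ge1/2.$$
A random pair $(a,a')$ therefore rejects each fixed $\theta$ with probability at least $1/8$.

*Step 4: The circuit.* By Gaussian elimination modulo $\rho$, such a pair can be generated from $\phi$ and a uniform seed whose range depends only on $k$. There are $2^{O(S_k+k\log k)}$ pairs $(\phi,\theta)$ with $|\theta|\le S_k$. By a union bound, some fixed list of $O(S_k+k\log k)$ seeds rejects every pair in which $\phi$ is satisfiable.

The nondeterministic circuit stores these seeds, guesses $\theta$, and performs the tests. It accepts exactly $\mathrm{UNSAT}_k$ and has size polynomial in $k+S_k$. ∎
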